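# L-SHAPED LINEAR PROGRAMS: FINITE CONVERGENCE WITHOUT BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that the cutting plane algorithm of Van Slyke and Wets solves every L-shaped linear program with finitely many rows and columns in finitely many steps. No feasibility, boundedness or rank assumption is made. When all cuts are retained, any optimal multipliers may be used. Finiteness follows from one line of complementary slackness, which serves for both kinds of cuts and for both bounded and unbounded master programs. We then treat the removal of slack cuts (for simplex multipliers, with a rule against cycling), state constraints, and finitely distributed stochastic programs.

## 1. Introduction

The algorithm of Van Slyke and Wets [8], a form of the partitioning procedure of Benders [1], is a standard method for linear programs with two stages of variables. A master program proposes values for the first-stage variables. A subproblem then accepts the proposal or returns a constraint, called a cut, which is added to the master. The main result of [8, §§2.1–2.3] is that after finitely many steps the process finds an optimal solution, or shows that the program is infeasible or unbounded.

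The proof in [8] studies the convexity and supporting hyperplanes of the second-stage cost. It examines in several cases what a cut does to an unbounded ray, and it counts bases. The shortest proofs known to us are those in the textbooks (see, e.g., Bertsimas and Tsitsiklis [2, §6.5] and Birge and Louveaux [3, §5.1]). They have two parts. First, every cut belongs to a finite list, indexed by bases or by the vertices and extreme rays of a dual polyhedron. Second, every new cut excludes the current proposal and so differs from the earlier ones. Later accounts often assume boundedness (e.g., Hosseini and Turner [6]). Bonami, Salvagnin and Tramontani [4] treat unboundedness in an implementation.

The proof given here needs no finite list of cuts and never examines the new cut. It records only which variables are positive in the *primal* solution of the subproblem. If this set has occurred before, complementary slackness shows that the proposal passes the subproblem's test, so no cut is generated.

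Several ingredients are borrowed. The algorithm and the validity of its cuts come from [1] and [8]. A common form for the two kinds of cuts is suggested in [8, §2.4] and developed by Fischetti, Salvagnin and Zanette [5], and writing points and directions in homogeneous coordinates is classical. Counting sets of positive variables is familiar from active set methods such as Wolfe's [9], where strict descent prevents repetition. The closest idea is that a cutting plane method need not return to a cell of a polyhedral function, whichever subgradient it used there. As we recall it, such an argument appears in Ruszczyński [7]. We therefore claim no priority for allowing nonbasic multipliers. Our contribution is a proof of the whole theorem, rays included, that uses no bases, cells or value function.

Section 2 contains the proof, which is complete at the end of §2.3. Sections 3 and 4 apply it to the forms of the algorithm used for optimal control and stochastic programming. The problem throughout is the *L-shaped linear program*:

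Minimize
$$c^1x+c^2y \tag{1}$$
subject to
$$A^{11}x=b^1,\qquad A^{21}x+A^{22}y=b^2,\qquad x\ge0,\quad y\ge0 .$$

The data are arbitrary real matrices and vectors of finite size, and $A^{22}$ is $m_2\times n_2$.

## 2. The cutting plane algorithm

### 2.1. Feasibility and optimality cuts

We use only the standard facts needed to state the algorithm [2, Chap. 4]. A linear program is infeasible, unbounded or solvable. If it is unbounded, it has a feasible point and a *direction*, by which we mean a solution of the homogeneous constraints with negative cost. If the program
$$\min\{qw\mid Bw=d,\ w\ge0\} \tag{2}$$
has an optimal solution $w$, then it has *multipliers* $\pi$ such that
$$\pi B\le q,\quad\text{with equality in each column } i \text{ for which } w_i>0. \tag{3}$$
The set $\{i\mid w_i>0\}$ is the *support* of $w$. To solve a program means to determine which case holds and to produce these objects, chosen in any manner.

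The two subproblems are instances of (2). With $e$ a row of ones, they are
$$
\begin{array}{llll}
\text{Phase I:}& B=(A^{22},I,-I),& q=(0,e,e),& \varepsilon=0;\\
\text{Phase II:}& B=A^{22},& q=c^2,& \varepsilon=1.
\end{array}
$$
Within a phase, only $d$ varies. Phase I is always solvable, and its value is zero exactly when Phase II is feasible for the same $d$. The multipliers of either phase define the *cut*
$$\pi(b^2-A^{21}x)\le\varepsilon\theta . \tag{4}$$
It is a *feasibility cut* if $\varepsilon=0$ and an *optimality cut* if $\varepsilon=1$. The *master program* is:

Minimize
$$c^1x+\theta \tag{5}$$
subject to
$$A^{11}x=b^1,\qquad x\ge0,\qquad\text{the cuts generated so far.}$$

Until there is an optimality cut, $\theta$ is left out of (5) and is reported as $-\infty$, in directions as well as in points. We put $0\cdot(-\infty)=0$.

**PROPOSITION 1.** *If $(x,y)$ is feasible for* (1), *then $(x,\theta)=(x,c^2y)$ satisfies every cut.*

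*Proof.* In either phase, (3) gives $\pi A^{22}\le\varepsilon c^2$. Hence $\pi(b^2-A^{21}x)=\pi A^{22}y\le\varepsilon c^2y$. ∎

### 2.2. A "repeated support" property

A feasible master returns a point $(x_p,\theta_p)$, which is optimal if the master is solvable. An unbounded master also returns a direction $(x_c,\theta_c)$. We call either one a *trial* $(x,\theta)$. The subproblems at a trial have the right-hand side
$$d=\tau b^2-A^{21}x,$$
where $\tau=1$ for the point and $\tau=0$ for the direction. The point satisfies the cuts in the master, and the direction satisfies their homogeneous forms. For both, this reads $\pi d\le\varepsilon\theta$.

**PROPOSITION 2.** *Let $w$ solve one of the phases at a trial. If the master already contains a cut of that phase, obtained from a solution with the same support as $w$, then $qw\le\varepsilon\theta$.*

*Proof.* Let $\pi$ be the multipliers of the old cut. By (3), $\pi B$ and $q$ agree on the support of $w$. Thus
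$$qw=\pi Bw=\pi d\le\varepsilon\theta. \tag{6}$$
∎

### 2.3. The algorithm and its convergence

Begin with no cuts.

*Step 1.* Solve the master. If it is infeasible, stop: (1) is infeasible.

*Step 2.* Solve Phase I at the direction, if there is one, and then at the point. As soon as a positive value occurs, add the corresponding cut and go to Step 1.

*Step 3.* Solve Phase II at the direction if there is one, and otherwise at the point. (It is feasible by Step 2.) Let $y$ be the optimal solution obtained, if there is one.

- (a) If Phase II is unbounded, stop: (1) is unbounded.
- (b) If the trial is the direction and $c^1x_c+c^2y<0$, stop: (1) is unbounded.
- (c) If the trial is the point and $c^2y\le\theta_p$, stop: $(x_p,y)$ is optimal for (1).
- (d) Otherwise, add the cut and go to Step 1.

**THEOREM.** *For any data in* (1), *and any choice of solutions, directions and multipliers, the algorithm stops after generating at most $2^{n_2+2m_2}$ feasibility cuts and $2^{n_2}$ optimality cuts. Its conclusion is correct.*

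*Proof.* A cut is added only when $qw>\varepsilon\theta$. In Step 2, and in Step 3 at a point, this is the test itself. In Step 3 at a direction, it holds because $c^2y\ge-c^1x_c>\theta_c$. By Proposition 2, the cuts of one phase therefore come from solutions with distinct supports. This gives the two bounds. Every return to Step 1 adds a cut, so the algorithm stops.

By Proposition 1, the master is feasible whenever (1) is, which justifies Step 1. In case (c), $\theta_p$ is finite, so $\theta$ is present in the master. Proposition 1 then shows that $c^1x_p+\theta_p$ is a lower bound for (1), and the feasible pair $(x_p,y)$ costs no more than this.

In cases (a) and (b), program (1) is feasible because Phase I has value zero at the point. It also has a direction: in (a) take $(0,u)$, where $u$ is a direction of Phase II, and in (b) take $(x_c,y)$. Hence it is unbounded. ∎

### 2.4. Comparison with the earlier arguments

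The steps above are those of [8, §2.3], with Steps 2 and 2′ of that paper merged. Four details deserve mention.

1. A direction decreases the objective of the current master, as in [8, §2.2].
2. We solve Phase I at the point before Phase II at the direction. This changes no cut and no conclusion.
3. Step 2′ of [8] does not list the case of an unbounded Phase II. Case (a) supplies it.
4. The optimality test of [8] is $c^2y=\theta_p$. It is equivalent to (c), since Proposition 1 and the optimality of the point give $c^2y\ge\theta_p$.

The proof uses the inequalities in (3) only on the columns of $A^{22}$. It therefore also covers the usual Phase I, with one suitably signed artificial column per row.

Line (6) replaces both parts of the textbook finiteness argument. It is about as long as the second part, which uses duality to show that the new cut is violated. The first part, the finite list of cuts, disappears. With it go the restriction to basic multipliers and the preliminary reduction needed when $A^{22}$ has dependent rows, in which case $\{\pi\mid\pi A^{22}\le c^2\}$ has no vertex. Indeed, under our hypotheses there need be no finite list: for $A^{22}=(1,-1)$, $c^2=(1,1)$ and $d=0$, every $\pi\in[-1,1]$ is admissible. An argument by cells allows such multipliers, but it must first show that the value function is polyhedral and that the multipliers yield its subgradients. Neither fact is used here.

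The classical bound is not lost. Simplex multipliers make $\pi B$ and $q$ agree on the whole optimal basis, so (6) also holds when a basis is repeated. With the simplex method, each phase thus generates at most one cut per basis.

### 2.5. Removal of slack cuts

It is remarked in [8, §2.3] that slack cuts may be discarded if degeneracy is suitably handled. Some precaution is necessary. Take zero costs, the first-stage constraints $0\le x\le3$, and the second-stage constraints $x-y_1=1$, $x+y_2=2$. The trial $x=0$ gives the cut $x\ge1$. The trial $x=3$ leaves this cut slack and gives $x\le2$, which is in turn slack at $x=0$. If slack cuts are always discarded, these two trials can alternate forever. A customary rule prevents this.

**COROLLARY 1.** *Suppose the multipliers come from a fixed finite set, as simplex multipliers do. Allow slack cuts to be removed from a solvable master whenever its optimal value differs from the value at every earlier removal. Then the algorithm stops after finitely many steps with a correct conclusion.*

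*Proof.* There are finitely many possible masters, hence finitely many optimal values, hence finitely many removals. After the last removal, Proposition 2 bounds the number of further cuts as before. The proof of correctness is unchanged. ∎

## 3. Optimal control with state constraints

In the discretized control problem of [8, §4], $y$ is a vector of slack variables and $c^2=0$. For $c^2=0$, the procedure of [8, §2.1] omits $\theta$ and Phase II.

**COROLLARY 2.** *Let $c^2=0$. Omit $\theta$, and on reaching Step 3 stop, declaring* (1) *unbounded if there is a direction and $x_p$ optimal otherwise. This procedure is finite and correct.*

*Proof.* Start the algorithm of §2.3 with the cut $\theta\ge0$. This cut satisfies Proposition 1, so the proof of the Theorem still applies. We may take $\theta=0$ in every trial, and Step 3 then always stops in case (b) or (c). The result is the stated procedure. ∎

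Once the states are eliminated, the state constraints read $A^{21}x\ge b^2$, so that $A^{22}=-I$. In Phase I, condition (3) is met by taking $\pi_i=1$ if $d_i>0$ and $\pi_i=0$ otherwise. The resulting cut is the sum of the violated constraints, as used in [8].

## 4. Stochastic programs with recourse

Let $\xi$ be a random vector whose distribution has support $\Xi$, and let $W$ be an $m\times n$ matrix. Consider the problem:

Minimize
$$cx+E\{fy(\xi)\} \tag{7}$$
subject to
$$Ax=b,\quad x\ge0,\qquad Tx+Wy(\xi)\ge\xi,\quad y(\xi)\ge0\quad\text{for all }\xi\in\Xi .$$

If $\Xi$ is finite, adding slack variables puts (7) in the form (1), and the Theorem applies directly. Phase II separates into one program with cost $f$ for each $\xi$. If these programs have multipliers $\pi(\xi)$, the optimality cut is $E\{\pi(\xi)(\xi-Tx)\}\le\theta$.

Now assume, as in [8, §5], that some $\alpha\in\Xi$ satisfies $\xi\le\alpha$ for all $\xi\in\Xi$. Phase I is then replaced by the smaller program:

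Minimize
$$ev^+ \tag{8}$$
subject to
$$Wy+v^+-v^-=\tau\alpha-Tx,\qquad y,\ v^+,\ v^-\ge0 .$$

Its multipliers give the feasibility cut $\pi(\alpha-Tx)\le0$.

**COROLLARY 3.** *Suppose such an $\alpha$ exists,* (8) *is used as Phase I, and all cuts are retained. Then at most $2^{n+2m}$ feasibility cuts are generated, whatever the distribution of $\xi$. If $\Xi$ is finite, the algorithm stops after finitely many steps with a correct conclusion.*

*Proof.* Program (8) has the form (2) with fixed $B$ and $q$. Hence (6) applies with $d=\tau\alpha-Tx$ and $\varepsilon=0$, which gives the bound.

The proof of the Theorem uses two further properties of Phase I. The first is that its cuts hold at every feasible $x$. Here (3) gives $\pi W\le0$ and $\pi\ge0$, so
$$\pi(\alpha-Tx)\le\pi Wy(\alpha)\le0 .$$
The second is that a value of zero makes Phase II feasible. Here a value of zero gives $y\ge0$ with
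$$Wy\ge\tau\alpha-Tx\ge\tau\xi-Tx\quad\text{for all }\xi\in\Xi .$$
Both properties hold, so for finite $\Xi$ that proof applies. ∎

When $\Xi$ is infinite, infinitely many optimality cuts may be generated, as noted in [8]. We make no assertion about convergence in the limit in that case.

## REFERENCES

[1] J. F. BENDERS, *Partitioning procedures for solving mixed-variables programming problems*, Numer. Math., 4 (1962), pp. 238–252.

[2] D. BERTSIMAS AND J. N. TSITSIKLIS, *Introduction to Linear Optimization*, Athena Scientific, Belmont, Massachusetts, 1997.

[3] J. R. BIRGE AND F. LOUVEAUX, *Introduction to Stochastic Programming*, 2nd ed., Springer, New York, 2011.

[4] P. BONAMI, D. SALVAGNIN AND A. TRAMONTANI, *Implementing automatic Benders decomposition in a modern MIP solver*, Integer Programming and Combinatorial Optimization (IPCO 2020), Springer, Cham, 2020.

[5] M. FISCHETTI, D. SALVAGNIN AND A. ZANETTE, *A note on the selection of Benders' cuts*, Math. Program., 124 (2010), pp. 175–182.

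[6] M. HOSSEINI AND J. G. TURNER, *Deepest cuts for Benders decomposition*, arXiv:2110.08448, 2021.

[7] A. RUSZCZYŃSKI, *Decomposition methods*, Stochastic Programming, A. Ruszczyński and A. Shapiro, eds., Handbooks in Operations Research and Management Science, vol. 10, Elsevier, Amsterdam, 2003, pp. 141–211.

[8] R. M. VAN SLYKE AND R. WETS, *L-shaped linear programs with applications to optimal control and stochastic programming*, SIAM J. Appl. Math., 17 (1969), pp. 638–663.

[9] P. WOLFE, *Finding the nearest point in a polytope*, Math. Programming, 11 (1976), pp. 128–149.
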